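# Avoidance of Strict Saddle Points by a Singly Diagonally Implicit Runge-Kutta Method with Adaptive Time Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo's LRKOPT method minimizes a function by applying a linearized Runge-Kutta formula to its gradient flow. Its global convergence theorem assumes positive definite Hessians and gives only a subsequence of gradients tending to zero. We study the method with the coefficient $r=1-\sqrt2/2$ on nonconvex functions with locally Lipschitz Hessian. For all but countably many initial time steps, the starting points from which it converges to a strict saddle point form a null set. The saddle points need not be isolated, and the time step may rise and fall forever. If all stationary points are nondegenerate, then, again outside a countable set of initial time steps, almost every bounded run converges Q-superlinearly to a local minimizer. The results also hold for the Levenberg-Marquardt step. Examples show that avoidance fails for Luo's other coefficient $r=1+\sqrt2/2$, for exceptional initial time steps, and for Hessians that are only Hölder continuous.

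*Mathematics subject classification:* 65K05, 90C26, 65L06.

*Key words:* Global convergence, Strict saddle point, Runge-Kutta method, Adaptive time step.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice continuously differentiable and need not be convex. Write $g=\nabla f$ and $G=\nabla^2f$. A stationary point is a *strict saddle point* if $G$ has a negative eigenvalue there. One way to solve (1.1) is to integrate

$$\frac{dx}{dt}=-g(x) \tag{1.2}$$

by a linearly implicit formula, enlarging the time step after a success and reducing it after a failure (see [2, 6, 9, 10]). The LRKOPT method of Luo [9] is of this kind. Theorem 3.3 of [9] gives $\liminf\|g(x_k)\|=0$ when every $G(x_k)$ is positive definite. Theorem 3.5 of [9] gives a superlinear rate if the iterates are already known to converge to a nondegenerate minimizer. We remove the definiteness assumption and ask whether the limit can be a strict saddle point.

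Newton-type methods that are known to exclude such limits use an additional device. They minimize a nonconvex model globally [11, 14], compute eigenvectors or modify the spectrum [4, 5, 17, 18], or perturb the iterates [17, 19]. The LRKOPT method does none of this. Each iteration attempts one Cholesky factorization, and a start on the stable subspace of a quadratic saddle does converge to the saddle. One can therefore only hope for a statement about almost every starting point.

For gradient descent, such statements were proved for constant steps in [7, 15] and for prescribed step sequences in [13, 16]. The closest result for adaptive steps is due to Muşat and Boumal [12]. They modify Armijo backtracking so that the step never increases and becomes constant along a convergent run, and they obtain avoidance for almost every initial step.

Two obstacles prevent us from using these theorems. First, the time steps of the LRKOPT method depend on the iterates and never settle near a strict saddle point. A null set for each step sequence is not enough, because there may be uncountably many sequences. Second, the time steps can approach the pole of the stability function, where the iteration maps have no uniform Lipschitz bound.

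We use the second obstacle to remove the first. Near a saddle point, the outcome of an iteration is in doubt only close to the pole, and a step accepted there separates nearby points by an arbitrarily large factor. This expansion outweighs the number of step sequences. The resulting escape estimate has a rate that depends only on the step reduction factor (Theorem 3.4). It leads to our main result, Theorem 3.6. To our knowledge, this is the first almost-everywhere avoidance theorem for an accept/reject step control that keeps both increasing and decreasing the step near the saddle point. We make no claim about worst-case complexity.

Section 2 states the method, Section 3 contains the analysis, and Section 4 shows that three of the hypotheses are needed. Norms are Euclidean, $B(x,\delta)$ is an open ball, and null sets refer to Lebesgue measure.

## 2. The LRKOPT Method

Let $\lambda>0$ be the reciprocal of the time step, and put

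$$A=\lambda I+rG(x),\qquad U_\lambda=\{x:\lambda I+rG(x)\succ0\}.$$

For $x\in U_\lambda$, the step of [9] is $s=(K_1+K_2)/2$, where $AK_1=-g$, $AK_2=-g-(1-2r)GK_1$ and $r=1\pm\sqrt2/2$. Both values of $r$ satisfy $4r-1=2r^2$. With $K=K_1$, the formulas become

$$AK=-g,\qquad As=(\lambda I+r^2G)K. \tag{2.1}$$

We also allow $r=1$ in (2.1). Then $s=K$ is the backward Euler, or Levenberg-Marquardt, step used in [2, 6]. In all cases $s=-\varphi(\lambda,G)g$, where

$$\varphi(\lambda,\mu)=\frac{\lambda+r^2\mu}{(\lambda+r\mu)^2}=\frac r{\lambda+r\mu}+\frac{(1-r)\lambda}{(\lambda+r\mu)^2}. \tag{2.2}$$

We write $\Phi_\lambda(x)=x+s$. On a quadratic form, this map multiplies an eigencomponent with eigenvalue $\mu$ by

$$R(\lambda,\mu)=1-\mu\varphi(\lambda,\mu)=\frac{\lambda(\lambda+(2r-1)\mu)}{(\lambda+r\mu)^2}. \tag{2.3}$$

**Algorithm 2.1.**

*Step 0: Data.* Choose $x_1\in R^n$, $\lambda_1>0$, $0<a<1<b$, $0<\alpha\le1/4$ and $0\le\beta\le1$. Set $k=1$.

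*Step 1: Trial step.* If $x_k\in U_{\lambda_k}$, compute $s_k$ from (2.1). The iteration *succeeds* if $x_k\in U_{\lambda_k}$ and

$$f(x_k+s_k)\le f(x_k)+\alpha\Big(g(x_k)^Ts_k+\frac\beta2s_k^TG(x_k)s_k\Big). \tag{2.4}$$

Otherwise it *fails*.

*Step 2: Update.* After a success set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=a\lambda_k$. After a failure set $x_{k+1}=x_k$ and $\lambda_{k+1}=b\lambda_k$. Replace $k$ by $k+1$ and return to Step 1.

We call $(a,b,\alpha,\beta)=(1/2,4,10^{-4},0)$ *Luo's parameters*. They give Algorithm 2.2 of [9], with two conventions. The stopping test is omitted, and $\lambda_1$ is an input independent of $x_1$, as in the experiments of [9]. The choice $\beta=1$ gives the usual trust region ratio test.

## 3. Analysis of the Method

**Throughout this section, $r=1-\sqrt2/2$ or $r=1$.** The first value is the one used in the experiments of [9]. We begin with the properties of one step.

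**Lemma 3.1.** *Let $x\in U_\lambda$ and $q=-g^Ts$. Then*

$$q\ge\frac{\|g\|^2}{\lambda+\|G\|},\quad \|g\|\le(\lambda+\|G\|)\|s\|,\quad \|s\|^2\le\|\varphi(\lambda,G)\|\,q,\quad \|K\|\le\frac{\|s\|}r. \tag{3.1}$$

*A successful step satisfies*

$$f(x)-f(x+s)\ge\alpha\max\{3q/8,\ \beta\lambda\|s\|^2/4\}, \tag{3.2}$$

*and the step is successful whenever*

$$f(x+s)-f(x)-g^Ts-\tfrac12s^TGs\le q/8. \tag{3.3}$$

*Proof.* Let $\lambda+r\mu>0$. By (2.2), $\varphi$ is positive, decreases strictly in $\mu$, and is at least $r/(\lambda+r\mu)$. For $\mu\le0$ we have $\varphi\ge1/\lambda$. For $\mu\ge0$ we have $\varphi\ge1/(\lambda+\mu)$, because $2r\le1+r^2$. Diagonalizing $G$ gives (3.1).

Next,

$$\mu\varphi(\lambda,\mu)\le5/4. \tag{3.4}$$

This is clear for $r=1$. For $r=1-\sqrt2/2$ it is equivalent to $5\lambda^2+(10r-4)\lambda\mu+r^2\mu^2\ge0$, and this form has discriminant $80r-24<0$.

Hence $s^TGs\le5q/4$, which gives the first bound in (3.2). For the second, it suffices to show $1/\varphi-\beta\mu/2\ge\beta\lambda/4$. If $\mu\ge0$, the left side is at least $3/(8\varphi)\ge3\lambda/8$. If $-\lambda/2\le\mu<0$, then $1/\varphi\ge\lambda/4$. If $\mu<-\lambda/2$, the term $-\beta\mu/2$ suffices.

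Finally, under (3.3), the left side of (2.4) minus the right side is at most

$$-(1-\alpha)q+\tfrac12(1-\alpha\beta)s^TGs+q/8\le(-\tfrac34+\tfrac58+\tfrac18)q=0.\qquad\square$$

The first order result needs neither definiteness nor a generic start. Its proof follows a familiar trust region pattern.

**Theorem 3.2.** *For any $x_1$ and $\lambda_1$, every accumulation point of $\{x_k\}$ is stationary. In particular, $g(x_k)\to0$ if $\{x_k\}$ is bounded.*

*Proof.* Let $x^\star$ be an accumulation point, so that $f(x_k)\downarrow f(x^\star)$. Suppose $g(x^\star)\ne0$. Choose $\delta,\varepsilon,M>0$ such that $\|g\|\ge\varepsilon$ and $\|G\|\le M$ on $B(x^\star,2\delta)$.

On this ball, $\lambda\varphi(\lambda,G)\to I$ uniformly as $\lambda\to\infty$. So there is $\lambda'$ such that, for $x\in B(x^\star,\delta)$ and $\lambda\ge\lambda'$,

$$x\in U_\lambda,\qquad\|s\|\le\delta,\qquad M\|s\|^2\le q/8,\qquad q\ge\|g\|\|s\|/2.$$

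Such an iteration succeeds by (3.3), and it lowers $f$ by at least $c\|s\|$, where $c=3\alpha\varepsilon/16$. By (3.1) and (3.2), a success in $B(x^\star,\delta)$ with $\lambda<b\lambda'$ lowers $f$ by at least a constant $c'>0$.

Take $k$ with $x_k\in B(x^\star,\delta/2)$ and $f(x_k)-f(x^\star)<\min\{c',c\delta/2\}$. By induction, all later iterates lie in $B(x^\star,\delta)$ and all later successes have $\lambda\ge b\lambda'$. From then on, an iteration succeeds exactly when $\lambda\ge\lambda'$, and $\lambda$ never lies in $[\lambda',b\lambda')$. But successes bring $\lambda$ below $\lambda'$, and failures then bring it into that interval. This is a contradiction. $\square$

**For the rest of this section, $G$ is locally Lipschitz continuous.** Let $x^\star$ be a strict saddle point, let $H=G(x^\star)$, and let $-\sigma<0$ be the smallest eigenvalue of $H$. Let $P$ be the orthogonal projector onto the corresponding eigenspace, and put

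$$Q=I-P,\qquad \mathcal C=\{d:\|Qd\|\le\|Pd\|\},\qquad\lambda_\star=r\sigma,\qquad\bar\lambda=2b\lambda_\star .$$

Invariant cones are a classical tool of stable manifold theory. The point of the next lemma is that one cone remains valid up to the pole $\lambda_\star$.

**Lemma 3.3.** *There are $\eta\in(0,\lambda_\star)$ with $b(\lambda_\star-\eta)\ge\lambda_\star+\eta$, and a ball $B=B(x^\star,\delta)$, with the following properties.*

*(i) An iteration at $x\in B$ fails if $\lambda\le\lambda_\star-\eta$ and succeeds if $\lambda\ge\lambda_\star+\eta$.*

*(ii) Let $\lambda_\star-\eta<\lambda\le\bar\lambda$ and $x,x'\in B\cap U_\lambda$. Suppose that $\Phi_\lambda(x),\Phi_\lambda(x')\in B$ and $d=x-x'\in\mathcal C$. Then $d^+=\Phi_\lambda(x)-\Phi_\lambda(x')$ lies in $\mathcal C$ and $\|Pd^+\|\ge m(\lambda)\|Pd\|$, where*

$$m(\lambda)=\begin{cases}6b+2,&|\lambda-\lambda_\star|<\eta,\\ 1+1/(3b),&\lambda_\star+\eta\le\lambda\le\bar\lambda.\end{cases}$$

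*Proof.* We first prove (ii) for $|\lambda-\lambda_\star|<\eta$, whenever $\varepsilon=\eta+\delta$ is small enough. In this part, implied constants depend only on $H$, $r$ and a Lipschitz constant of $G$ near $x^\star$.

Primes denote quantities at $x'$. Put $\Delta K=K-K'$ and $\Delta s=s-s'$. Since $x'$ and its image lie in $B$, we have $\|s'\|\le2\delta$, and so $\|K'\|\le2\delta/r$ by (3.1). Subtracting the equations (2.1) at the two points gives

$$A\Delta K=-(g-g')-(A-A')K'=-Hd+O(\varepsilon\|d\|), \tag{3.5}$$

$$\begin{aligned}A\Delta s&=(\lambda I+r^2G)\Delta K+r^2(G-G')K'-(A-A')s'\\&=(\lambda_\star I+r^2H)\Delta K+O(\varepsilon\|\Delta K\|+\varepsilon\|d\|).\end{aligned} \tag{3.6}$$

Now $A=r(\sigma I+H)+O(\varepsilon)$. The matrix $\sigma I+H$ vanishes on the range of $P$ and is invertible on the range of $Q$. Thus, for every vector $y$,

$$\|PAy\|=O(\varepsilon\|y\|),\qquad\|Qy\|=O(\|Ay\|+\varepsilon\|y\|). \tag{3.7}$$

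We have $\|PHd\|=\sigma\|Pd\|\ge\sigma\|d\|/\sqrt2$. For small $\varepsilon$, (3.5) and the two parts of (3.7) give in turn

$$\|d\|=O(\varepsilon\|\Delta K\|),\qquad\|Q\Delta K\|=O(\varepsilon\|\Delta K\|).$$

In particular $\|P\Delta K\|\ge\|\Delta K\|/2$.

If $r=1$, then $\Delta s=\Delta K$. If $r<1$, then $P(\lambda_\star I+r^2H)=r(1-r)\sigma P$ with $r(1-r)\sigma>0$. The same argument applied to (3.6) then gives $\|\Delta K\|=O(\varepsilon\|\Delta s\|)$ and $\|Q\Delta s\|=O(\varepsilon\|\Delta s\|)$. In both cases there is a constant $C$ such that

$$\|d\|+\|Q\Delta s\|\le C\varepsilon\|\Delta s\|.$$

Since $d^+=d+\Delta s$, we obtain

$$\|Qd^+\|\le C\varepsilon\|\Delta s\|,\qquad\|Pd^+\|\ge(1-C\varepsilon)\|\Delta s\|\ge\frac{1-C\varepsilon}{C\varepsilon}\|d\|.$$

This proves the claim for $\varepsilon\le\varepsilon_0$, say. Fix $\eta\le\varepsilon_0/2$ satisfying the conditions of the lemma. From now on constants may depend on $\eta$, and only $\delta$ is decreased.

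We next prove (i). For small $\delta$ and $x\in B$, the smallest eigenvalue of $A$ is within $\eta/2$ of $\lambda-\lambda_\star$. This gives the first assertion. With (2.2), it also gives

$$\|\varphi(\lambda,G(x))\|=O(1/\lambda)\qquad(x\in B,\ \lambda\ge\lambda_\star+\eta). \tag{3.8}$$

For these $\lambda$ we have $\|s\|=O(\delta)$, and the left side of (3.3) is $O(\|s\|^3)=O(\delta q)$. So the iteration succeeds when $\delta$ is small.

Finally, let $\lambda\in[\lambda_\star+\eta,\bar\lambda]$. The maps $x\mapsto\varphi(\lambda,G(x))$ are uniformly Lipschitz on $B$, and $g=O(\delta)$ there. Hence

$$d^+=R(\lambda,H)d+O(\delta\|d\|).$$

On the range of $P$, the matrix $R(\lambda,H)$ is multiplication by $R(\lambda,-\sigma)\ge1+\sigma/\bar\lambda\ge1+1/(2b)$. For $\mu\ge0$ we have $|R(\lambda,\mu)|\le1$ by (3.4). For $\mu<0$, the value $R=1+|\mu|\varphi$ increases strictly with $|\mu|$. Thus $R(\lambda,-\sigma)-\|R(\lambda,H)Q\|$ is positive, and by compactness it is bounded away from zero on this interval of $\lambda$. The remaining case of (ii) follows for small $\delta$. $\square$

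We can now sum over all step sequences.

**Theorem 3.4.** *Let $B$ be the ball of Lemma 3.3 and let $0<\lambda\le\bar\lambda$. Let $T_N(\lambda)$ be the set of $x\in B$ such that, in the run started from $(x,\lambda)$, the first $N$ successful steps all end in $B$. Then*

$$\operatorname{vol}T_N(\lambda)\le n\,\theta^N\operatorname{vol}B,\qquad\theta=\frac{6b+1}{6b+2}<1 .$$

*Proof.* In $B$, a failure requires a parameter below $\lambda_\star+\eta<2\lambda_\star$. So, while the run remains in $B$, its parameter stays at most $\bar\lambda$ and every string of failures is finite.

Call the list $\omega=(\ell_1,\dots,\ell_N)$ of parameters at the first $N$ successes the *word* of the run. Given $\ell_1,\dots,\ell_i$, the next trial values are $\ell,b\ell,b^2\ell,\dots$, where $\ell=a\ell_i$, or $\ell=\lambda$ if $i=0$. At most one of them lies in $(\lambda_\star-\eta,\lambda_\star+\eta)$. By Lemma 3.3(i), $\ell_{i+1}$ is either that value or the first trial value that is at least $\lambda_\star+\eta$. The sum of $1/m(\ell_{i+1})$ over these possibilities is at most

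$$\frac1{6b+2}+\frac{3b}{3b+1}=\theta.$$

By induction, the words of points in $T_N(\lambda)$ satisfy

$$\sum_\omega\prod_{i=1}^N\frac1{m(\ell_i)}\le\theta^N. \tag{3.9}$$

Fix a unit vector $e$ in the range of $P$ and a line parallel to $e$. Let $x,x'\in T_N(\lambda)$ lie on this line and have the same word. Their difference is in $\mathcal C$, so Lemma 3.3(ii) applies $N$ times. Both final points lie in $B$, and therefore

$$\|x-x'\|\prod_{i=1}^Nm(\ell_i)\le2\delta.$$

By (3.9), the line meets $T_N(\lambda)$ in a set of length at most $2\delta\theta^N$.

The set $T_N(\lambda)$ is Borel. Fubini's theorem bounds its volume by $2\delta\theta^NV$, where $V$ is the $(n-1)$-dimensional volume of a central section of $B$. Since $B$ contains a double cone of volume $2\delta V/n$, the result follows. $\square$

For Luo's parameters, $\theta=25/26$. The radius of $B$ depends on $f$, but $\theta$ does not depend on $\sigma$ or $\|H\|$.

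To pass to arbitrary starting points, we must pull null sets back through the iteration. The idea of studying the Jacobian determinant as a function of the step is taken from [12]. Counting its zeros gives a countable exceptional set.

**Lemma 3.5.** *There is a countable set $\Lambda_0$ such that, for $\lambda\notin\Lambda_0$, the preimage of every null set under $\Phi_\lambda:U_\lambda\to R^n$ is null.*

*Proof.* By Rademacher's theorem, $G$ is differentiable on a set $D$ of full measure. Fix $x\in D$ and differentiate

$$\Phi_\lambda(x)=x-A^{-2}(\lambda I+r^2G)g .$$

The entries of $\Phi_\lambda'(x)$ are rational in $\lambda$ with denominator $(\det A)^3$, and $\Phi'_\lambda(x)\to I$ as $\lambda\to\infty$. So $(\det A)^{3n}\det\Phi_\lambda'(x)$ is a monic polynomial in $\lambda$ of degree $3n^2$.

Each point therefore belongs to at most $3n^2$ of the measurable sets

$$Z_\lambda=\{x\in D\cap U_\lambda:\det\Phi'_\lambda(x)=0\}.$$

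Consequently, every finite sum of $\operatorname{vol}(Z_\lambda\cap B(0,j))$ over distinct $\lambda$ is at most $3n^2\operatorname{vol}B(0,j)$. Letting $j=1,2,\dots$, we see that $\Lambda_0=\{\lambda:\operatorname{vol}Z_\lambda>0\}$ is countable.

Let $\lambda\notin\Lambda_0$, and let $E$ be a null set, which we may take to be Borel. The area formula for locally Lipschitz maps [3] gives

$$\int_{\Phi_\lambda^{-1}(E)}|\det\Phi_\lambda'(x)|\,dx=\int_E\#\Phi_\lambda^{-1}(y)\,dy=0.$$

The integrand on the left is positive almost everywhere, so $\Phi_\lambda^{-1}(E)$ is null. $\square$

**Theorem 3.6.** *Let $f$ have a locally Lipschitz Hessian, and let $r=1-\sqrt2/2$ or $r=1$. For any parameters $a,b,\alpha,\beta$ allowed in Algorithm 2.1, there is a countable set $\Lambda\subset(0,\infty)$ such that, for every $\lambda_1\notin\Lambda$, the set*

$$\{x_1\in R^n:\ \{x_k\}\text{ converges to a strict saddle point}\}$$

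*has measure zero.*

*Proof.* Put $\Lambda=\{\lambda a^{-i}b^{-j}:\lambda\in\Lambda_0,\ i,j\ge0\}$ and fix $\lambda_1\notin\Lambda$. All parameters of all runs lie in the countable set $S=\{\lambda_1a^ib^j:i,j\ge0\}$, which is disjoint from $\Lambda_0$.

As in [15], we use the Lindelöf property to cover the strict saddle points by countably many of the balls from Lemma 3.3. For each such ball and each $\lambda\in S$ not exceeding its $\bar\lambda$, the set $\bigcap_NT_N(\lambda)$ is null by Theorem 3.4. The union $E$ of all these sets is null.

A run converging to a strict saddle point eventually stays in one of the chosen balls. There every iteration with $\lambda_k>\bar\lambda$ succeeds, so eventually $\lambda_k\le\bar\lambda$. At that time $x_k\in E$. Thus $x_1$ lies in the preimage of $E$ under a finite, possibly empty, composition of maps $\Phi_\lambda$ with $\lambda\in S$. There are countably many such compositions, and each preimage is null by Lemma 3.5. $\square$

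Under a further hypothesis we can exclude strict saddle points as accumulation points. We say that $f$ satisfies the *Łojasiewicz inequality* at $x^\star$ if

$$|f(x)-f(x^\star)|^\vartheta\le C\|g(x)\|$$

near $x^\star$, for some $C>0$ and $\vartheta\in(0,1)$. This holds everywhere when $f$ is real analytic [8], and it holds with $\vartheta=1/2$ at a nondegenerate stationary point.

**Theorem 3.7.** *In the setting of Theorem 3.6, suppose that $f$ satisfies the Łojasiewicz inequality at every strict saddle point. Assume one of the following:*

*(a) $\beta>0$;*

*(b) $\log a/\log b$ is rational, and the smallest eigenvalue of $G$ takes only countably many values on the strict saddle points.*

*Then, for all but countably many $\lambda_1$ and almost every $x_1$, every accumulation point $x^\star$ satisfies $g(x^\star)=0$ and $G(x^\star)\succeq0$.*

*Proof.* In case (b), add to $\Lambda$ the countably many $\lambda_1$ for which $S$ contains the value $\lambda_\star$ of some strict saddle point. Let $\lambda_1\notin\Lambda$. By Theorems 3.2 and 3.6, it suffices to show that a run accumulating at a strict saddle point $x^\star$ converges to it.

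Every success sufficiently near $x^\star$ has $\lambda\ge\lambda_\star/2$. We claim that it lowers $f$ by at least $c\lambda\|s\|^2$, with a fixed $c>0$. In case (a), this is (3.2). In case (b), $S$ lies in a two-sided geometric progression and omits $\lambda_\star$, so it has positive distance from $\lambda_\star$. Near $x^\star$, the successful parameters therefore exceed $\lambda_\star$ by a fixed amount. As in (3.8), $\|\varphi(\lambda,G)\|=O(1/\lambda)$, and the claim follows from (3.1) and (3.2).

By (3.1), these steps also satisfy $\|g\|=O(\lambda\|s\|)$. Hence, on some ball about $x^\star$,

$$f(x_k)-f(x_{k+1})\ge c'\|g(x_k)\|\,\|x_{k+1}-x_k\|.$$

We finish with the argument of [1]. Let $e_k=f(x_k)-f(x^\star)\downarrow0$. If some $e_k=0$, then (3.1) and (3.2) show that the sequence is constant from then on. Otherwise, for $x_k$ in a small ball about $x^\star$,

$$e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)e_k^{-\vartheta}(e_k-e_{k+1})\ge c''\|x_{k+1}-x_k\|.$$

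Start at an index where $\|x_k-x^\star\|+e_k^{1-\vartheta}/c''$ is less than the radius of this ball. By induction, the run stays in the ball and has finite length. So it converges to $x^\star$. $\square$

We conclude with the local rate. In contrast with [9, Theorem 3.5], convergence to a minimizer is now part of the conclusion.

**Theorem 3.8.** *In the setting of Theorem 3.6, suppose that $G$ is nonsingular at every stationary point. Let $\beta>0$, or let $\log a/\log b$ be rational, as it is for Luo's parameters. Then, for all but countably many $\lambda_1$ and almost every $x_1$, either $\|x_k\|\to\infty$, or $x_k$ converges to a strict local minimizer $x^\star$ and*

$$\|x_{k+1}-x^\star\|\le C\,(a^k+\|x_k-x^\star\|)\,\|x_k-x^\star\|$$

*for all large $k$, with $C$ depending on the run.*

*Proof.* The stationary points are isolated, hence countable, so Theorem 3.7 applies. Unless $\|x_k\|\to\infty$, a nonexceptional run has a stationary accumulation point $x^\star$ with $G(x^\star)\succ0$.

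Choose a closed ball about $x^\star$ on which $G\succeq\mu I$ with $\mu>0$. By (3.4), $\|\varphi(\lambda,G)\|\le5/(4\mu)$ there for every $\lambda>0$. Thus $\|s\|=O(\|x-x^\star\|)$, and (3.3) holds near $x^\star$ for every $\lambda$.

For small $\varepsilon>0$, the part of the ball where $f\le f(x^\star)+\varepsilon$ is therefore invariant, and all iterations in it succeed. The run enters this set, whose only stationary point is $x^\star$. Theorem 3.2 gives $x_k\to x^\star$, and we have $\lambda_k=O(a^k)$. Finally,

$$x_{k+1}-x^\star=R(\lambda_k,G(x_k))(x_k-x^\star)+O(\|x_k-x^\star\|^2),$$

and $\|R(\lambda_k,G(x_k))\|\le\lambda_k/(r^2\mu)$ by (2.3). $\square$

## 4. Examples

All three examples use Luo's parameters. The first shows that the two coefficients offered in [9] behave differently on nonconvex problems.

**Example 4.1.** *For $r=1+\sqrt2/2$, an open set of pairs $(x_1,\lambda_1)$ can converge to a nondegenerate saddle point of a smooth coercive function.*

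Let $f(u,v)=u^2/2+W(v)$, where $W$ is smooth, coercive and equal to $-v^2/2$ on $[-2,2]$. Put $\lambda^\circ=2r-1=1+\sqrt2$. By (2.3),

$$R(\lambda^\circ,-1)=0,\quad R(2\lambda^\circ,-1)\approx1.196,\quad R(\lambda^\circ,1)\approx0.686,\quad R(2\lambda^\circ,1)\approx0.819.$$

For $\lambda_1$ near $\lambda^\circ$ we have $\lambda_1/2<r<\lambda_1$, $|R(\lambda_1,-1)|\le1/4$ and $|R(2\lambda_1,-1)|\le5/4$. Both multipliers of $u$ lie in $[2/3,5/6]$.

On the axis $v=0$, $u\neq 0$, the decrease in $f$ equals $(1+R)q/2>\alpha q$. By continuity and homogeneity, there is $c>0$ such that $\lambda_1$ and $2\lambda_1$ both succeed whenever $|v|\le c|u|\le1$.

Starting in this region, the parameters cycle through $\lambda_1$ (success), $\lambda_1/2$ (failure) and $2\lambda_1$ (success). The two successes multiply $|v/u|$ by at most $3/8$ and $15/8$, in that order. So the run stays in the region and converges to the origin. For $x_1$ near $(\lambda^\circ,0)$, this includes the rule $\lambda_1=\min\{\|g(x_1)\|,10\}$ of [9].

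**Example 4.2.** *For $r=1-\sqrt2/2$, the set $\Lambda$ in Theorem 3.6 cannot always be empty.*

Given $\lambda_1$, put $\mu=\lambda_1/(1-2r)$. Take a smooth function on $R$ with $f(x)=\mu x^2/2$ on $[1,2]$, $f(0)=f'(0)=0$ and $f''(0)<0$. Since $R(\lambda_1,\mu)=0$, the first step sends every $x_1\in(1,2)$ to $0$. It lowers $f$ by $q/2$ and is accepted.

The last example shows that the smoothness assumption is sharp on the Hölder scale.

**Example 4.3.** *Let $r=1-\sqrt2/2$ and $0<\nu<1$. There are a function on $R^2$ with $\nu$-Hölder Hessian and an open interval $J$ such that, for every $\lambda_1\in J$, a set of starting points of positive area converges to a nondegenerate saddle point.*

*Construction.* Fix an integer $N\ge1$ with $N/(N+2)\ge\nu$. The constant $\kappa>0$ is chosen below. For $j\ge2$, divide $[2^{-j},2^{1-j}]$ into $2^{jN}$ equal cells. On a cell with left endpoint $c$, put

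$$w(u)=-\kappa\,\psi(u)\log(u/c).$$

Here $\psi$ is a smooth cutoff that vanishes near the endpoints, equals one at distance at least $2^{-j(N+2)}$ from them, and satisfies $\psi^{(i)}=O(2^{ij(N+2)})$. Put $w=0$ elsewhere. Then $w^{(i)}(u)=O(u^{N-i(N+2)})$ for $0\le i\le3$.

Call $u$ *good* if $\psi=1$ near $u$, and *bad* otherwise. For small $t$, the bad points of $[t,3t]$ have measure $O(t)$ in the variable $\log u$.

Let $\chi$ be smooth, compactly supported and equal to one on $[-2,2]$. Define

$$f(u,v)=\tfrac12(u^2-v^2)+p(u,v),\qquad p(u,v)=\tfrac12w(u)v^2\chi(v/u^{N+2}),$$

with $p=0$ for $u\le0$. For $i\le3$, the derivatives of $p$ of order $i$ are $O(u^{N+(2-i)(N+2)})$. So $p\in C^2$, $\nabla^2p=O(u^N)$ and $\nabla^3p=O(u^{-2})$. Using the first bound for distances above $u^{N+2}/2$ and the second for smaller distances shows that $G$ is Hölder continuous with exponent $N/(N+2)$. Being bounded, it is also $\nu$-Hölder.

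The origin is a nondegenerate saddle point. For $\lambda_1$ near $1/2$ and iterates near the origin, (3.3) and $1/4<r<1/2$ give the same cycle of parameters as in Example 4.1.

*The iteration at good points.* Put $z=v/u$. If $u$ is good and $|z|\le u^{N+1}$, then

$$g=u\begin{pmatrix}1-\kappa z^2/2\\(w-1)z\end{pmatrix},\qquad G=\begin{pmatrix}1+\kappa z^2/2&-\kappa z\\-\kappa z&w-1\end{pmatrix}.$$

So a successful step has the form $u^+=uF(\lambda,w,z)$, $z^+=Z(\lambda,w,z)$. We have $F(\lambda,w,0)=R(\lambda,1)$, where $R(1/2,1)\approx0.068$ and $R(1,1)\approx0.350$. Thus $F$ and $Z$ are smooth for small $w,z$ and $\lambda$ near $1/2$ or $1$. Moreover, $Z(\lambda,w,0)=0$ and

$$R(\lambda,1)\,\partial_zZ(\lambda,0,0)=R(\lambda,-1)-\frac\kappa2\big(\varphi(\lambda,-1)-\varphi(\lambda,1)\big).$$

Choose $\kappa>0$ so that this vanishes at $\lambda=1/2$.

We can now choose an interval $J$ about $1/2$ and a box about $(w,z)=(0,0)$ with two properties. For $\lambda_1\in J$, both successful steps have $1/20\le F\le1/2$ on the box. The Lipschitz constants $L_1,L_2$ in $z$ of $Z(\lambda_1,\cdot)$ and $Z(2\lambda_1,\cdot)$ satisfy

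$$\max\{L_1,L_1L_2\}\le20^{-2(N+1)}.$$

*The trapped set.* Let $\tau$ be small, fix $|z_1|\le\tau^{N+1}$, and let $u_1$ range over $[\tau,2\tau]$. Write $(u_i,z_i)$ for the point after $i-1$ successes. Say that the run *reaches stage $i$* if $u_1,\dots,u_{i-1}$ are good. For such a run, induction gives

$$20^{1-i}\tau\le u_i\le2^{2-i}\tau,\qquad|z_i|\le(20^{1-i}\tau)^{N+1}\le u_i^{N+1}.$$

Since $\log F=\log R(\lambda,1)+O(|z|)$, all these $u_i$ lie in one interval $[t_i,3t_i]$ with $t_i=O(2^{-i}\tau)$.

For two runs reaching stage $i$ and for $j\le i$, put $\Delta_j=|\log u_j-\log u_j'|$ and $\zeta_j=|z_j-z_j'|$. Then $|w(u_j)-w(u_j')|=O(\Delta_j/t_j)$, while the $w$-derivatives of $Z$ and $\log F$ are $O(|z_j|)=O(t_j^2)$. Hence, for $j<i$,

$$\zeta_{j+1}\le L\zeta_j+Ct_j\Delta_j,\qquad|\Delta_{j+1}-\Delta_j|\le C\zeta_j+Ct_j\Delta_j,$$

where $L$ is alternately $L_1$ and $L_2$. As $\zeta_1=0$, summation gives

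$$\max_{j\le i}|\Delta_j-\Delta_1|\le C'\tau\max_{j\le i}\Delta_j,$$

with $C'$ independent of $i$ and $\tau$. So $\Delta_i\ge\Delta_1/2$ for small $\tau$.

The values of $\log u_1$ for which $u_i$ is the first bad point therefore have measure $O(t_i)$. The sum over $i$ is $O(\tau)$, which is less than $\log2$ for small $\tau$. Every remaining run reaches all stages and converges to the origin. Integrating over $z_1$ gives a set of positive area. $\square$
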